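# Sharp Convergence of Softmax Policy Mirror Ascent with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax policy mirror ascent (SPMA) multiplies the policy by $1+\eta A$, where $A$ is the advantage, and fits the result with a cross-entropy loss. Asad et al. (2025) bound its sub-optimality by a geometric term plus a floor of order $\sqrt\varepsilon$, where $\varepsilon$ bounds the KL fitting error. Both terms involve an iterate-dependent constant, which we show can tend to zero. We remove this constant. For the same algorithm and step-sizes, and for $\varepsilon$ below an explicit threshold, we prove linear convergence to a floor of $6\varepsilon/((1-\gamma)\eta^2\Delta)$, where $\Delta$ is the optimal action gap. This floor is linear in $\varepsilon$ and independent of the initial state distribution, and we identify its best leading constant on every MDP. The threshold is exponentially small in the horizon, and a log-linear example shows that this is unavoidable. Finally, mixing the policy with the uniform distribution removes the threshold and gives linear convergence with polynomial constants.

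## 1 INTRODUCTION

Many policy gradient methods alternate between improving the policy and projecting the result onto a parametric class. In SPMA (Asad et al., 2025), the projection is a softmax classification problem, which is convex for log-linear policies.

To our knowledge, the best global guarantee for this algorithm is Theorem 3 of Asad et al. (2025). Let $H=1/(1-\gamma)$, let $\varepsilon$ bound the projection error, and let $\rho_{\min}$ lower-bound the initial state probabilities. If $C:=\inf_t C_t>0$, that theorem states

$$J(\pi^*)-J(\pi_T)\le \Big(1-\frac{\eta C}{H}\Big)^T\big(J(\pi^*)-J(\pi_0)\big)+\frac{\sqrt2\,H^3\sqrt\varepsilon}{\eta\, C\rho_{\min}}. \tag{1}$$

Here $C_t$ is the minimum over states of the probability of the greedy action times the gap in $Q^{\pi_t}$. The positivity of $C$ is checked there only experimentally. We replace (1) by guarantees whose constants do not depend on the iterates.

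**Contribution 1**: In Section 3, we show that $C$ can be zero on a two-state MDP. We then introduce a value-weighted KL potential, which gives explicit tabular rates for every step-size $\eta<1-\gamma$.

**Contribution 2**: In Section 4.2, we prove our main result. Under the assumptions behind (1), there are explicit $\varepsilon_0$ and $T_0$ such that, for $\varepsilon\le\varepsilon_0$ and $T\ge T_0$,

$$J(\pi^*)-J(\pi_T)\le \Delta\, e^{-\eta\Delta(T-T_0)/4}+\frac{6H\varepsilon}{\eta^2\Delta}.$$

The floor improves from $\sqrt\varepsilon$ to $\varepsilon$ and loses the factor $1/\rho_{\min}$, which is at least the number of states.

**Contribution 3**: In Section 4.3, we determine the best constant in front of $\varepsilon$ for every MDP. We also show that the threshold is necessary. With $K$ actions, SPMA can remain sub-optimal forever when $\varepsilon$ is of order $\rho_{\min}K^{-H}$. This happens even with exact projections onto a log-linear class that contains near-optimal policies.

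**Contribution 4**: In Section 4.4, we show that uniform mixing removes this obstruction. The guarantee holds for every $\varepsilon$ and only requires coverage of the optimal policies.

## 2 PROBLEM FORMULATION

Let $\langle\mathcal S,\mathcal A,\mathcal P,r,\rho,\gamma\rangle$ be a finite MDP with $K=|\mathcal A|\ge2$, rewards in $[0,1]$ and $\gamma\in[0,1)$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions. The objective is $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$. The occupancy measure is $d^\pi(s)=(1-\gamma)\sum_k\gamma^k\Pr^\pi[s_k=s]$, where $s_0\sim\rho$.

Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. An action is *optimal* at $s$ if $\Delta(s,a)=0$, and a policy is optimal if it plays only optimal actions. Ties are allowed. We assume that some action is sub-optimal, and let $\Delta\in(0,H]$ be the smallest positive value of $\Delta(s,a)$.

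Throughout, the step-size $\eta\in(0,1-\gamma)$ is constant, $\pi_0$ is uniform, and

$$B:=\frac1{1-\eta H},\qquad \Lambda:=BH\ln K .$$

In particular, $B\le2$ when $\eta\le(1-\gamma)/2$. Theorems 1 and 2 also hold for any positive $\pi_0$, with the same proofs, if $K$ is replaced by $1/\min_{s,a}\pi_0(a|s)$.

## 3 SPMA: TABULAR PARAMETRIZATION

At iteration $t$, SPMA forms the target policy

$$p_t(a|s)=\pi_t(a|s)\big(1+\eta A^{\pi_t}(s,a)\big).$$

In the tabular setting, $\pi_{t+1}=p_t$. Theorem 2 of Asad et al. (2025) bounds the error by $\prod_{t<T}(1-\eta C_t/H)$ times the initial error. This bound need not tend to zero.

**Proposition 1.** *For every $\gamma\in(0,1)$, there is an MDP with two states and two actions on which the greedy actions are always unique and $\sum_tC_t<\infty$. Hence $C=0$ and $\prod_{t\ge0}(1-\eta C_t/H)>0$.*

The next theorem does not involve $C_t$. Both results are proved in Appendix B.

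**Theorem 1.** *Tabular SPMA satisfies, for all $T\ge0$,*

$$\|V^*-V^{\pi_T}\|_\infty\le\min\Big\{\frac{\Lambda}{\eta(T+1)},\ H^2e^{B\Lambda}(1-\eta\Delta)^T\Big\}.$$

*Every optimal action keeps probability at least $K^{-BH}$. For every $(s,a)$, the ratio $\pi_T(a|s)/(1-\eta\Delta(s,a))^T$ has a finite positive limit.*

Since $\limsup_tC_t\le\Delta$, the earlier contraction factor is asymptotically no better than $1-\eta\Delta/H$, whereas the true factor is $1-\eta\Delta$.

For natural policy gradient (NPG), Khodadadian et al. (2021) prove a gap-dependent linear rate after an explicit burn-in. Li et al. (2025) prove exact asymptotic rates and global linear convergence for updates that scale the policy by a function of the advantage. Tabular SPMA has this form, so we do not claim its linear convergence or its asymptotic rate as new. Theorem 1 adds closed-form constants over the full step-size range, and its proof tolerates projection errors.

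## 4 HANDLING FUNCTION APPROXIMATION

Let $\pi_\theta(a|s)\propto\exp(f_\theta(s,a))$ for an arbitrary model $f_\theta$. The choice $\lambda=0$ below is the algorithm of Asad et al. (2025). We use $\lambda>0$ only in Section 4.4.

> **Algorithm 1: SPMA with function approximation**
>
> **Input:** $\theta_0$ with $\pi_{\theta_0}$ uniform, step-size $\eta$, mixing weight $\lambda\in[0,1/2]$.
>
> For $t=0,1,\dots$:
> 1. Set $\pi_t=(1-\lambda)\pi_{\theta_t}+\lambda/K$ and $p_t=\pi_t(1+\eta A^{\pi_t})$.
> 2. Obtain $\theta_{t+1}$ by approximately minimizing $\tilde\ell_t(\theta)=\mathbb E_{s\sim d^{\pi_t}}\mathrm{KL}\big(p_t(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big)$.

### 4.1 Comparison to Existing Approaches

**Comparison to NPG and policy mirror descent**: Yuan et al. (2023) and Alfano et al. (2023) obtain linear rates with geometrically increasing step-sizes. Their floors scale with the square root of a least-squares error. Xiong et al. (2024) project with the reverse KL divergence. These error measures differ from $\tilde\ell_t$, so the results do not apply to Algorithm 1.

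**Comparison to logit matching**: Lin et al. (2026) project the NPG and SPMA steps by regression on the logits, and prove regret bounds in linear MDPs. They control $\ln(p_t/\pi_{t+1})$ uniformly over states and actions. A small value of $\tilde\ell_t$ gives no such control, because it allows a rare action to be almost erased.

**Comparison to coverage-based analyses**: In contextual bandits, Huang et al. (2026) show that REINFORCE can drive the probability of optimal actions close to zero, and that approximate mirror descent mitigates this collapse. Theorem 4 below exhibits a related collapse for SPMA, caused by the horizon.

### 4.2 Theoretical Guarantee

We use the three assumptions of Asad et al. (2025).

**Assumption 1** (Excess risk). For every $t$, $\tilde\ell_t(\theta_{t+1})-\inf_\theta\tilde\ell_t(\theta)\le\epsilon_{\rm stat}$.

**Assumption 2** (Bias). For every $t$, $\inf_\theta\tilde\ell_t(\theta)\le\epsilon_{\rm bias}$.

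**Assumption 3** (Exploration). For every $s$, $\rho(s)\ge\rho_{\min}>0$.

The first two enter only through the bound

$$\tilde\ell_t(\theta_{t+1})\le\varepsilon:=\epsilon_{\rm stat}+\epsilon_{\rm bias}. \tag{2}$$

Let $L=\ln(3H/\rho_{\min})$, and define

$$\bar y=\frac{\Delta}{20BH^3L},\qquad T_0=\Big\lceil\frac{\Lambda+1+\ln(4/\bar y)}{\eta\Delta}\Big\rceil,\qquad \varepsilon_0=\frac{\bar y}{11B^2HT_0^2}\;\rho_{\min}K^{-BH}.$$

**Theorem 2.** *Under Assumptions 1–3 with $\varepsilon\le\varepsilon_0$, Algorithm 1 with $\lambda=0$ satisfies, for all $T\ge T_0$,*

$$J(\pi^*)-J(\pi_T)\le\Delta\, e^{-\eta\Delta(T-T_0)/4}+\frac{6H\varepsilon}{\eta^2\Delta}.$$

The proof is in Appendix C. Neither the rate nor the floor depends on $|\mathcal S|$, $K$ or $\rho$, and the burn-in $T_0$ depends on $\rho_{\min}$ only doubly logarithmically. If $\epsilon_{\rm bias}=0$ and $n$ sampled states give $\epsilon_{\rm stat}=O(1/n)$, the floor is $O(1/n)$, compared with $O(1/\sqrt n)$ in (1). Action gaps are known to give faster rates for value-based methods (Farahmand, 2011), and Theorem 2 is a result of this kind for the cross-entropy projection.

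### 4.3 Lower Bounds

We first show that the floor has the right size on every MDP. Let $F(\varepsilon)$ be the supremum of $\limsup_T[J(\pi^*)-J(\pi_T)]$ over all parameterizations and all runs with $\lambda=0$ that satisfy (2). Define

$$\psi(x)=x+(1-x)\ln(1-x)=\sum_{k\ge2}\frac{x^k}{k(k-1)}\qquad(|x|<1).$$

On $(0,1)$, the ratio $\psi(x)/x$ is increasing and $x^2/2\le\psi(x)\le x^2$.

**Theorem 3.** *For every MDP satisfying Assumption 3,*

$$\limsup_{\varepsilon\downarrow0}\frac{F(\varepsilon)}{\varepsilon}=\frac{H\Delta}{\psi(\eta\Delta)}\in\Big[\frac{H}{\eta^2\Delta},\frac{2H}{\eta^2\Delta}\Big].$$

Next, we show that the threshold must be exponentially small.

**Theorem 4.** *Let $K\ge4$, $\gamma\ge1/2$ and $\zeta\in(0,1/4]$. There is an MDP with $|\mathcal S|\le3+H\ln(1/\zeta)$ and $\Delta\ge\zeta^2H/2$, and a log-linear class with $\sup_\theta J(\pi_\theta)=J(\pi^*)$, with the following property. For every $\rho_{\min}\in(0,1/|\mathcal S|]$, there is a $\rho$ satisfying Assumption 3 for which Algorithm 1 with $\lambda=0$ and $\epsilon_{\rm stat}=0$ has*

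$$\tilde\ell_t(\theta_{t+1})\le\rho_{\min}K^{-(1-2\zeta)H}\quad\text{and}\quad J(\pi^*)-J(\pi_t)\ge\rho_{\min}\Delta\qquad\text{for all }t.$$

Both theorems are proved in Appendix D. Taking $\zeta=1/(4H\ln K)$ gives $\varepsilon=\sqrt e\,\rho_{\min}K^{-H}$ and $1/\Delta\le32H\ln^2K$. The conclusion of Theorem 2 then fails whenever $K^H>10H/(\eta\Delta)^2$.

The exponent in $\varepsilon_0$ is therefore tight up to the factor $B$. If $\eta\le1/(2H^2\ln K)$, then $K^{-BH}\ge K^{-H}/e$. In that case the two thresholds match up to a polynomial in $H$, $1/\eta$, $1/\Delta$, $\ln K$ and $L$.

### 4.4 Removing the Threshold

In Theorem 4, an optimal action becomes so rare that the loss no longer notices it. Uniform mixing prevents this. The device is classical in online learning (Herbster and Warmuth, 1998), and Sherman et al. (2025) use it in their analysis of policy mirror descent. Step 2 of Algorithm 1 remains convex for log-linear policies.

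We replace Assumption 3 by finiteness of $M:=\sup_\sigma\|d^\sigma/\rho\|_\infty$, where $\sigma$ ranges over optimal policies and $0/0=0$. Assumption 3 implies $M\le1/\rho_{\min}$.

**Theorem 5.** *Let $\lambda\in(0,1/2]$, $G=\ln(K/\lambda)$ and $\varepsilon_\lambda=\lambda+K\varepsilon/\lambda$. Under Assumptions 1 and 2, for every $\varepsilon\ge0$ and $T\ge1$, Algorithm 1 satisfies*

$$J(\pi^*)-J(\pi_T)\le H\Lambda\Big(1-\frac{\eta\Delta}{2BHG}\Big)^T+\frac{8MB^4H^4G^2\,\varepsilon_\lambda}{\eta\Delta}.$$

*It also satisfies the gap-free bound*

$$\frac1T\sum_{t<T}\big[J(\pi^*)-J(\pi_t)\big]\le\frac{\Lambda}{\eta T}+\frac{4MB^3H^2G\,\varepsilon_\lambda}{\eta}.$$

The proof is in Appendix E. When $\lambda=\sqrt{K\varepsilon}\le1/2$, we have $\varepsilon_\lambda=2\sqrt{K\varepsilon}$. The first bound then has the form of (1), with the explicit quantity $\Delta/(2BG)$ in the role of $C$ and $M$ in the role of $1/\rho_{\min}$. Here $\varepsilon$ measures the fit to targets built from the mixed policies, so it can depend on $\lambda$.

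## 5 DISCUSSION

Once its projection error is small enough, SPMA converges linearly to a floor proportional to that error. The required accuracy is exponential in the horizon in the worst case, and uniform mixing makes it polynomial.

We have not determined the exact exponent of the threshold when $\eta$ is comparable to $1-\gamma$, and we do not claim that the powers of $H$ in Theorem 5 are optimal. Like (1), our results use exact advantages in the target. Extending the sharp floor to learned critics is a natural next step.

---

# Supplementary Material

**Organization of the Appendix**

- A: A Weighted Potential
- B: Tabular Proofs
- C: Function Approximation Proofs
- D: Lower Bound Proofs
- E: Uniform Mixing Proofs

## A A Weighted Potential

For $f:\mathcal S\to\mathbb R$, write $f(\rho)=\mathbb E_\rho f$ and $P_{sa}f=\sum_{s'}\mathcal P(s'|s,a)f(s')$. Let $P_\pi$ be the state transition matrix of $\pi$, and let $R_\pi=(I-\gamma P_\pi)^{-1}$. Then $R_\pi\ge I$ entrywise, its rows sum to $H$, and $(R_\pi f)(\rho)=H\,\mathbb E_{d^\pi}f$. In particular, $d^\pi\ge\rho/H$.

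Divergences between policies are viewed as functions of the state, and products and inequalities are state-wise. The Hellinger distance $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies the standard inequalities $\mathrm{TV}\le\mathsf h\le\sqrt{\mathrm{KL}}$.

Let $g(x)=-\ln(1-x)$, and define

$$u_t=\eta(V^*-V^{\pi_t}),\qquad w_t=\frac1{1-u_t}\in[1,B],$$

$$m_t(s)=\sum_a\pi_t(a|s)\Delta(s,a),\qquad y_t(s)=\sum_{a:\,\Delta(s,a)>0}\pi_t(a|s).$$

The definitions give

$$\eta A^{\pi_t}(s,a)=u_t(s)-\eta\Delta(s,a)-\gamma P_{sa}u_t,\qquad p_t\ge\pi_t/B. \tag{3}$$

The performance difference lemma (Kakade and Langford, 2002) states that $V^\pi-V^{\pi'}=R_\pi\langle\pi-\pi',Q^{\pi'}\rangle$. Taking $\pi=\pi_t$ and $\pi'$ optimal gives

$$u_t=\eta R_{\pi_t}m_t,\qquad \|u_t\|_\infty\le\eta H^2\|y_t\|_\infty. \tag{4}$$

Since $\langle p_t-\pi_t,Q^{\pi_t}\rangle=\eta\,\mathrm{Var}_{\pi_t}(Q^{\pi_t})\ge0$, the lemma also gives $V^{p_t}\ge V^{\pi_t}$. Therefore

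$$u_{t+1}-u_t\le\eta(V^{p_t}-V^{\pi_{t+1}})\le\eta H\,R_{p_t}\mathrm{TV}(p_t,\pi_{t+1}).$$

Using $w_{t+1}-w_t=w_tw_{t+1}(u_{t+1}-u_t)$ and $\eta H<1$, we obtain

$$w_{t+1}-w_t\le B^2R_{p_t}\mathrm{TV}(p_t,\pi_{t+1}). \tag{5}$$

The KL divergence from an optimal policy is the usual potential for NPG (Agarwal et al., 2021). We weight it by $w_t$, which compensates for the curvature of $\ln(1+\eta A)$.

**Lemma 1.** *Let $\sigma$ be an optimal policy, and let $(\pi_t)$ be any sequence of positive policies with $\pi_0$ uniform. Define*

$$\Psi^\sigma_t=R_\sigma\big[w_t\,\mathrm{KL}(\sigma\|\pi_t)\big],\qquad e_t=w_{t+1}\mathrm{KL}(\sigma\|\pi_{t+1})-w_t\,\mathrm{KL}(\sigma\|p_t).$$

*Then $\Psi_0^\sigma\le\Lambda$, $\ \Psi^\sigma_t\ge\mathrm{KL}(\sigma\|\pi_t)$, and $\Psi^\sigma_{t+1}\le\Psi^\sigma_t-u_t+R_\sigma e_t$.*

*Proof.* The first two claims follow from $1\le w_t\le B$ and $\mathrm{KL}(\sigma\|\pi_0)\le\ln K$.

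For the third, let $a$ be optimal at $s$, and put $u=u_t(s)$ and $v=\gamma P_{sa}u_t$. By (3) and concavity of the logarithm,

$$\ln\frac{p_t(a|s)}{\pi_t(a|s)}=\ln\Big(u\cdot1+(1-u)\frac{1-v}{1-u}\Big)\ge(1-u)\big(g(u)-g(v)\big).$$

Since $g$ is convex and $g(0)=0$, we have $g(v)\le\gamma P_{sa}g(u_t)$. Multiplying by $w_t(s)$ and averaging over $a\sim\sigma(\cdot|s)$ gives

$$w_t\big[\mathrm{KL}(\sigma\|\pi_t)-\mathrm{KL}(\sigma\|p_t)\big]\ge(I-\gamma P_\sigma)\,g(u_t).$$

Apply $R_\sigma$ and use $g(u_t)\ge u_t$. ∎

## B Tabular Proofs

**Proof of Theorem 1.** Here $\pi_{t+1}=p_t$. By (5), $w_t$ and $u_t$ are non-increasing, so $e_t\le0$. Lemma 1 gives

$$\Psi^\sigma_T+\sum_{t<T}u_t\le\Lambda\qquad\text{for all }T.$$

By monotonicity, $(T+1)u_T\le\Lambda$. If $a$ is optimal at $s$, choosing $\sigma$ with $\sigma(a|s)=1$ gives $\pi_T(a|s)\ge e^{-\Lambda}=K^{-BH}$.

By (3) and $1-\eta\Delta\ge1/B$,

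$$y_{t+1}\le(1-\eta\Delta+u_t)\,y_t\le(1-\eta\Delta)e^{Bu_t}y_t .$$

Hence $y_T\le e^{B\Lambda}(1-\eta\Delta)^T$, and (4) gives the geometric bound. Finally,

$$\frac{\pi_T(a|s)}{(1-\eta\Delta(s,a))^T}=\pi_0(a|s)\prod_{t<T}\Big(1+\frac{u_t(s)-\gamma P_{sa}u_t}{1-\eta\Delta(s,a)}\Big).$$

The factors are positive, and their deviations from $1$ are absolutely summable. The product therefore has a finite positive limit. ∎

**Proof of Proposition 1.** State $1$ is absorbing, and its two actions have rewards $1$ and $0$. At state $0$, both actions have reward $1$. One moves to state $1$, and the other stays at state $0$.

Let $x_t$ be the probability of moving. Then $u_t(1)>0$ and $u_t(0)=\gamma x_tu_t(1)+\gamma(1-x_t)u_t(0)$, so $u_t(0)<u_t(1)$. The greedy action is thus unique at both states, and the gap at state $0$ is $\gamma(u_t(1)-u_t(0))/\eta$. It follows that $\eta\sum_tC_t\le\sum_tu_t(1)\le\Lambda$. ∎

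## C Function Approximation Proofs

In this section $\lambda=0$. Let $\kappa_t=\mathrm{KL}(p_t\|\pi_{t+1})$, so that (2) reads $\mathbb E_{d^{\pi_t}}\kappa_t\le\varepsilon$. Let $\mu=\psi(\eta\Delta)/(\eta\Delta)$, which lies in $[\eta\Delta/2,\eta\Delta]$.

Like Khodadadian et al. (2021), we separate a burn-in phase from a local phase. The next lemma handles the local phase. It avoids Pinsker's inequality, which is the source of the square root in (1).

**Lemma 2.** *Under Assumptions 1–3, suppose that $\|u_t\|_\infty$ and $\|u_{t+1}\|_\infty$ are at most $b\le1/(4BH)$. Then*

$$u_{t+1}(\rho)\le e^{5BHLb}\big[(1-\mu)\,u_t(\rho)+H\varepsilon\big].$$

*Proof.* Fix $s$. Let $x_a=\eta\Delta(s,a)$, $v_a=\gamma P_{sa}u_{t+1}\le b$ and $z_a=x_a+v_a$. Then

$$z_a=\eta\big(V^*(s)-Q^{\pi_{t+1}}(s,a)\big)\le1-1/B,\qquad u_{t+1}(s)=\sum_a\pi_{t+1}(a|s)z_a.$$

By Jensen's inequality,

$$\sum_ap_t(a|s)\ln\frac{\pi_{t+1}(a|s)(1-z_a)}{p_t(a|s)}\le\ln\big(1-u_{t+1}(s)\big)\le-u_{t+1}(s).$$

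Rearranging and using (3),

$$u_{t+1}(s)\le\kappa_t(s)+\sum_a\pi_t(a|s)\,(1-x_a+b)\,g(z_a). \tag{6}$$

We bound the last sum using three facts.

- By convexity, $g(z_a)\le g(x_a)+v_a/(1-z_a)$.
- Since $1-x_a\ge1-z_a\ge1/B$, the factor $1-x_a+b$ is at most $(1+Bb)(1-x_a)$ and at most $(1+2Bb)(1-z_a)$.
- Since $x_a=0$ or $x_a\ge\eta\Delta$, we have $(1-x_a)g(x_a)=x_a-\psi(x_a)\le(1-\mu)x_a$.

Substituting these into (6) gives

$$u_{t+1}\le f+\tilde\gamma P_{\pi_t}u_{t+1},\qquad f=\kappa_t+(1+Bb)(1-\mu)\eta m_t,\qquad\tilde\gamma=\gamma(1+2Bb).$$

Put $\alpha=4BHb\le1$. Since $\gamma e^{1-\gamma}\le1$, we have $\tilde\gamma\le\gamma e^{\alpha(1-\gamma)/2}\le\gamma^{1-\alpha/2}<1$. Iterating therefore gives $u_{t+1}\le\sum_k\tilde\gamma^kP_{\pi_t}^kf$.

For a state $s$, let $q_k=\Pr^{\pi_t}[s_k=s]$ and $D=\sum_k\gamma^kq_k=Hd^{\pi_t}(s)\ge\rho_{\min}$. Hölder's inequality gives

$$\sum_k\tilde\gamma^kq_k\le\sum_k(\gamma^kq_k)^{1-\alpha}(\gamma^{k/2}q_k)^\alpha\le D^{1-\alpha}(2H)^\alpha\le e^{\alpha L}D.$$

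Since $f\ge0$, it follows from (2) and (4) that

$$u_{t+1}(\rho)\le e^{\alpha L}H\,\mathbb E_{d^{\pi_t}}f\le e^{\alpha L}\big[H\varepsilon+(1+Bb)(1-\mu)u_t(\rho)\big].$$

The claim follows because $1+Bb\le e^{BHLb}$. ∎

**Lemma 3.** *Under the conditions of Theorem 2, $\|y_t\|_\infty\le\bar y$ for all $t\ge T_0$.*

*Proof.* Since $d^{\pi_t}\ge\rho_{\min}/H$, at every state we have

$$\mathsf h(p_t,\pi_{t+1})\le h_0:=\sqrt{H\varepsilon/\rho_{\min}}.$$

Let $z=\Lambda+1+\ln B$ and $\xi=e^{z/2}h_0$. The condition $\varepsilon\le\varepsilon_0$ gives $\xi^2\le\bar y/(4BT_0^2)$. Since $\bar y\le1/(20BH^2)$,

$$T_0\,\xi\le\min\Big\{\frac{\sqrt{\bar y}}2,\ \frac1{8BH}\Big\}. \tag{7}$$

*Step 1: the potential stays bounded until $T_0$.* Fix a deterministic optimal policy $\sigma$. We show by induction that

$$\Psi^\sigma_t+\sum_{j<t}u_j\le\Lambda+t/T_0\qquad(0\le t\le T_0). \tag{8}$$

The case $t=0$ is in Lemma 1. Assume (8) for some $t<T_0$. Fix $s$, and let $a$ be the action of $\sigma$ at $s$.

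Lemma 1 gives $\pi_t(a|s)\ge e^{-\Lambda-1}$, so $p_t(a|s)\ge e^{-z}$ by (3). Hence

$$\sqrt{\pi_{t+1}(a|s)}\ge\sqrt{p_t(a|s)}-h_0\ge(1-\xi)\sqrt{p_t(a|s)}.$$

Since $\xi\le1/8$, this gives $\ln(p_t(a|s)/\pi_{t+1}(a|s))\le3\xi$. By (5), $w_{t+1}-w_t\le B^2Hh_0$. Thus

$$e_t(s)=w_{t+1}(s)\ln\frac{p_t(a|s)}{\pi_{t+1}(a|s)}+\big(w_{t+1}(s)-w_t(s)\big)\ln\frac1{p_t(a|s)}\le3B\xi+B^2Hze^{-z/2}\xi .$$

Now $BH\le z/\ln2$ and $z^2e^{-z/2}\le16e^{-2}<4\ln2$, so $e_t\le7B\xi$. By (7), $R_\sigma e_t\le1/T_0$, and Lemma 1 completes the induction.

*Step 2: the bound holds at $T_0$.* By (3), $p_t$ puts mass at most $e^{u_t-\eta\Delta}y_t$ on sub-optimal actions. The triangle inequality in $\ell_2$, restricted to these actions, gives for every $t$

$$\sqrt{y_{t+1}}\le e^{(u_t-\eta\Delta)/2}\sqrt{y_t}+h_0. \tag{9}$$

Unroll (9), and use (8), the definition of $T_0$ and (7):

$$\sqrt{y_{T_0}}\le e^{(\Lambda+1)/2}\big(e^{-\eta\Delta T_0/2}+T_0h_0\big)\le\frac{\sqrt{\bar y}}2+T_0\xi\le\sqrt{\bar y}.$$

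*Step 3: the bound persists.* Suppose that $\|y_t\|_\infty\le\bar y$. Then $u_t\le\eta\Delta/20$ by (4). Since $\eta\Delta<1$, this implies $e^{(u_t-\eta\Delta)/2}\le1-\eta\Delta/4$. Also $T_0\ge2/(\eta\Delta)$, so (7) gives $h_0\le\xi\le\eta\Delta\sqrt{\bar y}/4$. By (9), $\|y_{t+1}\|_\infty\le\bar y$. ∎

**Proof of Theorem 2.** By Lemma 3 and (4), Lemma 2 applies at every $t\ge T_0$ with $b=\eta H^2\bar y=\eta\Delta/(20BHL)$. Let $x=\eta\Delta/4\le1/4$. Then $5BHLb=x$ and $1-\mu\le e^{-2x}$, so

$$u_{t+1}(\rho)\le e^{-x}u_t(\rho)+e^xH\varepsilon.$$

We have $u_{T_0}(\rho)\le b\le\eta\Delta$, $\ e^x\le1.3$ and $1-e^{-x}\ge7x/8$. Unrolling gives

$$u_T(\rho)\le\eta\Delta\, e^{-x(T-T_0)}+\frac{1.5\,H\varepsilon}{x}.$$

Dividing by $\eta$ proves the theorem. ∎

## D Lower Bound Proofs

### D.1 The Leading Constant

**Proof of Theorem 3.** *Upper bound.* For $0<\varepsilon\le\varepsilon_0$, Theorem 2 gives, for all large $t$,

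$$\|u_t\|_\infty\le\frac{u_t(\rho)}{\rho_{\min}}\le b:=\frac{7H\varepsilon}{\eta\Delta\rho_{\min}}.$$

For small $\varepsilon$, Lemma 2 applies with this $b$. It yields $\limsup_tu_t(\rho)\le(1+O(\varepsilon))H\varepsilon/\mu$, uniformly over runs. Hence $F(\varepsilon)\le(1+O(\varepsilon))H\Delta\varepsilon/\psi(\eta\Delta)$.

*Lower bound.* Use the tabular class. Take $\tau$ exact steps, and then keep $\pi_t=\pi_\tau$ forever. This run satisfies (2) with

$$\varepsilon^{(\tau)}=\mathbb E_{d^{\pi_\tau}}\mathrm{KL}(p_\tau\|\pi_\tau)=\sum_{s,a}d^{\pi_\tau}(s)\,\pi_\tau(a|s)\,\psi\big(-\eta A^{\pi_\tau}(s,a)\big).$$

Let $n_\tau$ be the sum of $d^{\pi_\tau}(s)\pi_\tau(a|s)$ over the pairs with $\Delta(s,a)=\Delta$. By Theorem 1 and $d^{\pi_\tau}\ge\rho_{\min}/H$, the following hold as $\tau\to\infty$.

- We have $n_\tau=\Theta((1-\eta\Delta)^\tau)$, and $A^{\pi_\tau}(s,a)\to-\Delta$ on these pairs.
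- Pairs with a larger gap have total mass $o(n_\tau)$.
- By (3), optimal actions contribute $O(\|u_\tau\|_\infty^2)=o(n_\tau)$ to $\varepsilon^{(\tau)}$.

Hence $\varepsilon^{(\tau)}\sim\psi(\eta\Delta)n_\tau\to0$. By (4), $F(\varepsilon^{(\tau)})\ge J(\pi^*)-J(\pi_\tau)\sim H\Delta n_\tau$. Taking the ratio completes the proof. ∎

### D.2 The Threshold

**Proof of Theorem 4.** We combine the standard combination lock with a safe alternative and a decoy action.

*The MDP.* Choose $n\ge1$ with $\gamma^{n+1}\le\zeta<\gamma^n$, so that $n\le H\ln(1/\zeta)$. Let $\beta=1-\zeta$ and $c=\gamma^{n+1}H\ge\zeta H/2$. The states are $0,1,\dots,n+1$ and $\bot$.

- States $n+1$ and $\bot$ are absorbing. The reward is $1$ at $n+1$ and $0$ elsewhere.
- At $i\in\{1,\dots,n\}$, action $1$ leads to $i+1$. All other actions lead to $\bot$.
- At state $0$, action $1$ leads to state $1$ and action $2$ leads to $\bot$. Each other action is *safe*: it leads to $n+1$ with probability $\beta\gamma^n$, and to $\bot$ otherwise.

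Let $X_t=\prod_{i=1}^n\pi_t(1|i)$. Then

$$Q^{\pi_t}(0,\cdot)=(cX_t,\,0,\,\beta c,\dots,\beta c),\qquad V^*(0)=c,\qquad\Delta=\zeta c\ge\zeta^2H/2.$$

Set $\rho(0)=\rho_{\min}$, and spread the remaining mass evenly. State $0$ is never re-entered, so $d^{\pi}(0)=(1-\gamma)\rho_{\min}\le\rho_{\min}/2$.

*The class.* States other than $0$ have tabular features. State $0$ has its own scalar parameter $\omega$, with features $\varphi=(1,1-\iota,0,\dots,0)$ for some $\iota\in[0,1/4]$. If $\iota>0$, letting $\omega\to\infty$ shows that $\sup_\theta J(\pi_\theta)=J(\pi^*)$.

The minimization of $\tilde\ell_t$ decouples over states and gives $\pi_{t+1}=p_t$ outside state $0$. Let $\delta=K^{-(1-2\zeta)H}$. It suffices to find $\iota>0$ such that $\kappa_t(0)\le2\delta$ and $V^{\pi_t}(0)\le\beta c$ for all $t$. Write $z_t=\pi_t(1|0)+\pi_t(2|0)$.

*The case $\iota=0$.* The projection averages $p_t(1|0)$ and $p_t(2|0)$. Let $D_t=\eta c(\beta-X_t/2)\in[\eta c/4,1)$. If $z_t\le1/2$, then

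$$\frac{z_{t+1}}{1-z_{t+1}}=\frac{z_t}{1-z_t}\cdot\frac{1-(1-z_t)D_t}{1+z_tD_t}\le\frac{z_t}{1-z_t}\,e^{-D_t},$$

where we used $\ln(1-x)\le-x-x^2/2$ and $\ln(1+x)\ge x-x^2/2$ on $[0,1)$. Since $z_0=2/K\le1/2$, this holds for all $t$, and $z_t\to0$.

Let $U_t=\sum_{j<t}u_j$. Since $D_t\ge\beta\eta c(1-X_t)=\beta\gamma u_t(1)$, we get $z_t\le(4/K)e^{-\beta\gamma U_t(1)}$.

By (3), $\ln(K\pi_t(1|i))\le U_t(i)-\gamma U_t(i+1)$ for $1\le i\le n$, and $U_t(n+1)=0$. Multiplying by $\gamma^i$ and summing gives

$$\gamma U_t(1)\ge\sum_{i=1}^n\gamma^i\ln\big(K\pi_t(1|i)\big)\ge\Big(\sum_{i=1}^n\gamma^i\Big)\ln K+\ln X_t.$$

Moreover, $1+\beta\sum_{i=1}^n\gamma^i\ge\beta H(1-\gamma^{n+1})\ge(1-2\zeta)H$. Combining these bounds gives $z_tX_t\le4\delta$. Since KL is at most the $\chi^2$ divergence,

$$\kappa_t(0)\le\frac{\big(p_t(1|0)-p_t(2|0)\big)^2}{p_t(1|0)+p_t(2|0)}\le p_t(1|0)-p_t(2|0)=\frac{\eta c\,z_tX_t}2<2\delta .$$

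*The case of small $\iota>0$.* The parameter $\omega_{t+1}$ is the unique solution of the moment-matching equation at state $0$,

$$\mathbb E_{\pi_\omega}\varphi=\mathbb E_{p_t}\varphi=\mathbb E_{\pi_t}\varphi+\eta\,\mathrm{Cov}_{\pi_t}(\varphi,Q^{\pi_t}).$$

The left side has a positive derivative in $\omega$. Hence each $\omega_t$, $z_t$ and $\kappa_t(0)$ is continuous in $\iota$. Choose $t_1$ such that $z_{t_1}<2\delta$ when $\iota=0$. Then fix $\iota>0$ so small that $z_{t_1}<2\delta$ and $\kappa_t(0)<2\delta$ for all $t\le t_1$.

Suppose that $\omega_t\le0$. Let $a_1$ and $a_2$ be the probabilities of actions $1$ and $2$ at state $0$, and let $a_3$ be the total safe probability. Then $a_1\le a_2\le a_3$. This gives $V^{\pi_t}(0)\le c(a_1+\beta a_3)\le\beta c$, and

$$\mathrm{Cov}_{\pi_t}(\varphi,Q^{\pi_t})=c\big[a_1a_3(X_t-\beta)-(1-\iota)\beta a_2a_3+\iota a_1a_2X_t\big]\le ca_2a_3\Big[\frac14-\frac9{16}+\frac14\Big]<0.$$

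Since $\omega_0=0$, induction shows that $\omega_t$ and $z_t$ decrease, and that $V^{\pi_t}(0)\le\beta c$ for all $t$.

Finally, let $t\ge t_1$. Comparing the minimizer with $\omega_t$ gives

$$\kappa_t(0)\le\mathrm{KL}(p_t\|\pi_t)(0)\le\eta^2\,\mathrm{Var}_{\pi_t}\big(Q^{\pi_t}(0,\cdot)\big)\le\eta^2\,\mathbb E_{\pi_t}\big(Q^{\pi_t}(0,\cdot)-\beta c\big)^2\le z_t<2\delta. \qquad ∎$$

## E Uniform Mixing Proofs

Inequality (5) averages errors under $d^{p_t}$, whereas (2) controls them under $d^{\pi_t}$. The first lemma changes measure without any coverage assumption.

**Lemma 4.** *For every $f\ge0$, we have $\mathbb E_{d^{p_t}}f\le\sqrt{B\,\mathbb E_{d^{\pi_t}}f^2}$.*

*Proof.* Let $W=1-\eta V^{\pi_t}\in(0,1]$. Fix $s$, draw $a\sim\pi_t(\cdot|s)$, and put $x=\eta A^{\pi_t}(s,a)$, so that $\mathbb Ex=0$. Then

$$\mathbb E\big[(1+x)^2(W(s)-x)\big]=W(s)-\mathbb E\big[x^2(1+\eta Q^{\pi_t}(s,a))\big]\le W(s).$$

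By the Bellman equation,

$$W(s)-x=1-\gamma-\eta r(s,a)+\gamma P_{sa}W\ge\frac{1-\gamma}B+\gamma P_{sa}W.$$

Since $\mathbb E(1+x)^2\ge1$, we obtain

$$W(s)\ge\frac{1-\gamma}B+\gamma\,\mathbb E\big[(1+x)^2P_{sa}W\big].$$

Let $Z_k=\prod_{j<k}(1+\eta A^{\pi_t}(s_j,a_j))$, the likelihood ratio of $p_t$ to $\pi_t$ over the first $k$ steps. Iterating the last inequality gives $(1-\gamma)\sum_k\gamma^k\,\mathbb E^{\pi_t}Z_k^2\le B$. Now apply Cauchy–Schwarz to

$$\mathbb E_{d^{p_t}}f=(1-\gamma)\sum_k\gamma^k\,\mathbb E^{\pi_t}[Z_kf(s_k)]. \qquad ∎$$

The second lemma shows that, under mixing, the potential is comparable to the sub-optimality.

**Lemma 5.** *Suppose that $\pi_t\ge\lambda/K$ with $\lambda\in(0,1/2]$. Let $\Phi_t=\inf_\sigma\Psi_t^\sigma(\rho)$, where the infimum is over optimal policies. Then*

$$\frac{\Delta}{2BHG}\,\Phi_t\le J(\pi^*)-J(\pi_t)\le H\Phi_t .$$

*Proof.* Let $N$ be the first time at which $\pi_t$ plays a sub-optimal action, and let $\nu=\mathbb E\gamma^N$, with $\gamma^\infty=0$. By (4) and the Markov property,

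$$J(\pi^*)-J(\pi_t)=\mathbb E\big[\gamma^N\big(V^*(s_N)-Q^{\pi_t}(s_N,a_N)\big)\big]\in[\Delta\nu,\,H\nu].$$

It remains to show that $\nu\le\Phi_t\le2BHG\nu$.

*Lower bound.* Let $\sigma$ be optimal. Stop the trajectory after action $a_\tau$, where $\tau$ is an independent time with $\Pr[\tau\ge k]=\gamma^k$. By the chain rule, the KL divergence between the laws of the stopped trajectory under $\sigma$ and under $\pi_t$ is

$$\sum_k\gamma^k\,\mathbb E^\sigma\,\mathrm{KL}(\sigma\|\pi_t)(s_k)\le\Psi_t^\sigma(\rho).$$

The event that all its actions are optimal has probability $1$ under $\sigma$ and $1-\nu$ under $\pi_t$. By data processing, $\Psi_t^\sigma(\rho)\ge-\ln(1-\nu)\ge\nu$.

*Upper bound.* Let $\sigma$ be $\pi_t$ conditioned on the optimal actions at each state. Then $\mathrm{KL}(\sigma\|\pi_t)=g(y_t)\le G$. Since $G\ge1$,

$$g(y_t)=(1-y_t)g(y_t)+y_t\,g(y_t)\le(1+G)y_t\le2Gy_t.$$

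Run $\sigma$, and mark each time $k$ independently with probability $y_t(s_k)$. The first marked time has the law of $N$, so $\mathbb E^\sigma y_t(s_k)\le\Pr[N\le k]$. Therefore

$$\Psi^\sigma_t(\rho)\le2BG\sum_k\gamma^k\Pr[N\le k]=2BGH\nu. \qquad ∎$$

**Proof of Theorem 5.** Let $q=\pi_{\theta_{t+1}}$ and $\mathsf h_t=\mathsf h(p_t,q)$. By (2), $\mathbb E_{d^{\pi_t}}\mathsf h_t^2\le\varepsilon$. By Cauchy–Schwarz,

$$p_t(a|s)\le\big(\sqrt{q(a|s)}+\mathsf h_t(s)\big)^2\le\Big((1-\lambda)q(a|s)+\frac\lambda K\Big)\Big(\frac1{1-\lambda}+\frac{K\mathsf h_t(s)^2}\lambda\Big).$$

The first factor is $\pi_{t+1}(a|s)$. Hence $\ln(p_t/\pi_{t+1})\le2\lambda+K\mathsf h_t^2/\lambda$ for every action.

Fix an optimal policy $\sigma$. We have $\mathrm{KL}(\sigma\|\pi_{t+1})\le G$ and $\mathrm{TV}(p_t,\pi_{t+1})\le\mathsf h_t+\lambda$. By (5),

$$e_t=w_t\,\mathbb E_{a\sim\sigma}\ln\frac{p_t}{\pi_{t+1}}+(w_{t+1}-w_t)\,\mathrm{KL}(\sigma\|\pi_{t+1})\le B\Big(2\lambda+\frac{K\mathsf h_t^2}\lambda\Big)+B^2G\,R_{p_t}(\mathsf h_t+\lambda).$$

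We average over $d^\sigma$. For the first term, use $d^\sigma\le MHd^{\pi_t}$. For the second, use $d^\sigma\le M\rho$ and Lemma 4. Since $M\ge1$ and $\sqrt\varepsilon\le\varepsilon_\lambda$,

$$\mathbb E_{d^\sigma}e_t\le B\Big(2\lambda+\frac{MHK\varepsilon}\lambda\Big)+MB^2GH\big(\sqrt{B\varepsilon}+\lambda\big)\le4MB^3HG\,\varepsilon_\lambda .$$

Let $E=4MB^3H^2G\,\varepsilon_\lambda$. Lemma 1 now gives

$$\Psi^\sigma_{t+1}(\rho)\le\Psi^\sigma_t(\rho)-u_t(\rho)+E. \tag{10}$$

Summing (10) over $t<T$ and dividing by $\eta T$ proves the gap-free bound.

For the last iterate, take the infimum over $\sigma$ in (10) and apply Lemma 5:

$$\Phi_{t+1}\le\Big(1-\frac{\eta\Delta}{2BHG}\Big)\Phi_t+E.$$

Since $\Phi_0\le\Lambda$, unrolling and applying Lemma 5 again gives

$$J(\pi^*)-J(\pi_T)\le H\Phi_T\le H\Lambda\Big(1-\frac{\eta\Delta}{2BHG}\Big)^T+\frac{2BH^2G\,E}{\eta\Delta},$$

which is the stated bound. ∎
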